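\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{Greedy Selection under Nearly Independent Increments:\\ A Sharp Logarithmic Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang proved that greedy elimination maximizes the expected selected value among $N$ i.i.d.\ processes with independent increments, and suggested that it should still do well under approximate independence. We determine how much of the theorem survives when each process stays within $\varepsilon$ of one with independent increments. The worst-case loss of greedy selection, over all such processes and all elimination schedules, is $(2e+o(1))\,\varepsilon\ln N$. We also find the sharp constant for every geometric schedule, and show that a loss of order $\varepsilon\ln N$ occurs even for Markov martingales. These lower bounds apply to every fixed algorithm that is optimal whenever the increments are exactly independent. The upper bound compares every instance with a single urn process that depends only on the schedule.
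\end{abstract}

\section{Related Work}

Yang \cite{yang} studied staged elimination of i.i.d.\ processes as a model for Speculative Rejection \cite{sun}. Using a coupling by ranks, that paper shows that keeping the current leaders is optimal when increments are independent. Its discussion proposes that pruning should also work for scores with approximately independent increments, such as memoryless scores, but gives no bound. We answer this question for approximation in the uniform norm.

The usual analysis of a greedy rule with inexact values charges one error to each stage. Examples are the bounds of Singh and Yee \cite{singh} for Markov decision processes and of Jamieson and Talwalkar \cite{jt} for successive halving. Here that argument gives $O(\varepsilon k)$ for $k$ stages, which is $O(\varepsilon N)$ when candidates leave one at a time. Recent work on imperfect reward models treats error accumulation in reward-tilted sampling \cite{zhu} and in policy learning \cite{li}. Ajtai et al.\ \cite{ajtai} study selection when comparisons between close, fixed values are unreliable. In our model, fixed values would cost only $O(\varepsilon)$: the best candidate can be dropped only when every survivor is within $2\varepsilon$ of it. The logarithmic loss comes from the interaction of the errors with new increments.

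Our upper bound combines the monotonicity behind \cite{yang} with a standard exchange inequality from majorization theory \cite{moa}. The exponential moment calculation that produces the constant $e$ is familiar from the height of random recursive trees \cite{pittel}. To our knowledge, the urn comparison and the matching examples are new.

\section{Problem Setting}

Fix observation times $0=t_0<t_1<\dots<t_k=T$ and a \emph{schedule} $N=n_0>n_1>\dots>n_k=1$. Write $m_j=n_{j-1}-n_j$ for the size of the $j$th cut.

\begin{definition}[Selection Algorithms]
An \emph{algorithm} chooses sets $[N]=\Sigma_0\supset\Sigma_1\supset\dots\supset\Sigma_k$ with $|\Sigma_j|=n_j$. The choice of $\Sigma_j$ may use independent randomness, earlier observations, and the paths $X_i$, $i\in\Sigma_{j-1}$, up to time $t_j$. The \emph{output} is the element of $\Sigma_k$. The \emph{greedy algorithm} keeps $n_j$ members of $\Sigma_{j-1}$ with the largest values $X_i(t_j)$.
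\end{definition}

This is the model of \cite{yang}, with randomization allowed. Every bound below holds for every rule that greedy may use to break ties.

\begin{definition}[Nearly Independent Increments]
An \emph{$\varepsilon$-close instance} consists of $N$ i.i.d.\ copies $(X_i,S_i)$ of a pair of integrable processes $(X,S)$ started at $0$, such that for all $t$:
\begin{itemize}
\item $S(t+1)-S(t)$ is independent of $(X(u),S(u))_{u\le t}$;
\item $|X(t)-S(t)|\le\varepsilon$ almost surely.
\end{itemize}
An \emph{informed algorithm} may use all the paths $(X_i,S_i)$ up to time $t_j$ when it chooses $\Sigma_j$.
\end{definition}

The case $\varepsilon=0$ is the setting of \cite{yang}. Note that $\varepsilon$ bounds the total deviation of a path, so the errors in individual increments cannot build up.

\begin{definition}[Worst-Case Regret]
Let $G$ be the greedy output. The \emph{regret} on an instance is
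\[
\sup_I\ \E X_I(T)-\E X_G(T),
\]
where $I$ ranges over the outputs of all algorithms. For the given schedule, $\Reg_\varepsilon$ is the supremum of the regret over $\varepsilon$-close instances. We write $\Reg^{\rm mg}_\varepsilon$ for the supremum over those in which $X$ is a Markov martingale.
\end{definition}

For $\alpha\in(0,1)$, the \emph{$\alpha$-geometric schedule} is $n_j=\max\{1,\lfloor\alpha n_{j-1}\rfloor\}$. It has $k=\ln N/\ln(1/\alpha)+O_\alpha(1)$ stages. The \emph{one-at-a-time schedule} is $n_j=N-j$.

\section{The Urn and the Trap}

The propositions in this section are proved in the appendix. We begin with the process that controls the regret from above.

\begin{definition}[Urn Value]
Start with $N$ balls, each holding zero points. At stage $j$, give one point to each ball in a uniformly random set of $m_j$ of the $n_{j-1}$ remaining balls. Then keep $n_j$ balls with the most points. The \emph{urn value} $R$ is the expected number of points on the last ball.
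\end{definition}

\begin{proposition}[Urn Comparison]\label{p:urn}
Fix an $\varepsilon$-close instance and $\delta\ge0$. Suppose that an informed algorithm with output $I$ always satisfies
\[
S_d(t_j)\le S_i(t_j)+\delta\qquad\text{for all } j,\ \ i\in\Sigma_j,\ \ d\in\Sigma_{j-1}\setminus\Sigma_j .
\]
Then $\E S_{I'}(T)\le \E S_I(T)+\delta R$ for the output $I'$ of any informed algorithm.
\end{proposition}

\begin{proposition}[Size of the Urn Value]\label{p:size}
For every schedule, $R\le\min\{k,\,e\ln N\}$. Moreover, for all $s>0$,
\[
R\le\frac1s\sum_{j=1}^k\ln\Big(1+\frac{m_j}{n_j}e^s\Big).
\]
\end{proposition}

For the lower bounds we take a random walk and replace its first jump by a very small decrease. Greedy then discards each process as soon as it starts to move.

\begin{definition}[Trap]
Fix $h>0$, $0<\gamma<h/k$ and $p_1,\dots,p_k\in[0,1)$. Take independent variables $B_j\sim\mathrm{Bernoulli}(p_j)$ and $J_j$. In the \emph{one-sided trap} $J_j=1$, and in the \emph{signed trap} $J_j$ is uniform on $\{-1,1\}$. Let $\tau=\min\{j:B_j=1\}$, with $\min\emptyset=\infty$, and set
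\[
Y_j=\sum_{\tau<l\le j}B_lJ_l,\qquad
M_j=\sum_{l\le\min(j,\tau)}(p_l-B_l),\qquad
X(t_j)=hY_j+\gamma M_j .
\]
Paths change only at observation times. A process is \emph{dormant} at stage $j$ if $\tau>j$, and \emph{active} otherwise. On $N$ independent copies, the \emph{gain} of an algorithm is the expectation of $Y_k$ for its output.
\end{definition}

\begin{proposition}[Greedy Is Trapped]\label{p:trap}
Both traps are Markov processes, and the signed trap is a martingale. For suitable $S$, the one-sided trap is $(h/2+\gamma k)$-close and the signed trap is $(h+\gamma k)$-close. In both, the gain of greedy is at most
\[
k\sum_{j=1}^k\Prob\big(\Bin(n_{j-1},p_j)>m_j\big).
\]
\end{proposition}

The next two propositions show that other algorithms do much better. Their bounds do not depend on $h$ or $\gamma$.

\begin{proposition}[Imitating the Urn]\label{p:imitate}
Fix a schedule and $\eta\in(0,1)$. Let $b_\eta$ be the number of stages with $m_j<4\eta^{-2}\ln(k+1)$. For suitable $p_j$ in the one-sided trap, greedy has gain at most $1$, while some algorithm has gain at least $(1-\eta)R-b_\eta-2$.
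\end{proposition}

Let $\varphi(s)=\E e^{sJ_1}$, so that $\varphi=\exp$ in the one-sided trap and $\varphi=\cosh$ in the signed trap. Define
\[
v_\varphi(\alpha)=\inf_{s>0}\frac1s\ln\Big(1+\frac{1-\alpha}{\alpha}\,\varphi(s)\Big),
\qquad
\kappa_\varphi=\min_{s>0}\frac{\varphi(s)}s .
\]
The function under the infimum is positive and continuous, with limits $\infty$ at $0$ and $1$ at $\infty$. Hence $0<v_\varphi(\alpha)\le1$. Also $\kappa_{\exp}=e$ and $\kappa_{\cosh}=1.508\ldots$

\begin{proposition}[Geometric Schedules]\label{p:geom}
Fix either trap, $\alpha\in(0,1)$ and $0<a<v_\varphi(\alpha)$. On the $\alpha$-geometric schedule, for suitable $p_j$, greedy has gain at most $o(1)$ as $N\to\infty$, while some algorithm has gain at least $(a-o(1))k$. Moreover,
\[
\liminf_{\alpha\uparrow1}\frac{v_\varphi(\alpha)}{\ln(1/\alpha)}\ge\kappa_\varphi .
\]
\end{proposition}

\section{Main Results}

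Throughout, $\varepsilon>0$. The first theorem shows that the worst-case regret is about $2\varepsilon R$ whenever $R$ is large and the number of small cuts is much less than $R$.

\begin{theorem}\label{t:all}
For every schedule and every $\eta\in(0,1)$,
\[
2\varepsilon\big((1-\eta)R-b_\eta-3\big)\ \le\ \Reg_\varepsilon\ \le\ 2\varepsilon(R+1)\ \le\ 2\varepsilon\big(\min\{k,\,e\ln N\}+1\big).
\]
The upper bounds also hold when greedy is compared with informed algorithms.
\end{theorem}

\begin{proof}
If greedy keeps $i$ and drops $d$, then $X_d(t_j)\le X_i(t_j)$, so $S_d(t_j)\le S_i(t_j)+2\varepsilon$. For any informed output $I'$, Proposition~\ref{p:urn} gives
\[
\E X_{I'}(T)\le\E S_{I'}(T)+\varepsilon\le\E S_G(T)+2\varepsilon R+\varepsilon\le\E X_G(T)+2\varepsilon(R+1).
\]
Proposition~\ref{p:size} gives the last inequality of the theorem.

In a trap $|M_k|\le k$, so the expected value of an output is within $\gamma k$ of $h$ times its gain. Suppose that for all $h,\gamma$ greedy has gain at most $g_*$ and some algorithm has gain at least $g$. Let $\gamma\downarrow0$, and then let $h\uparrow2\varepsilon$ in the one-sided trap or $h\uparrow\varepsilon$ in the signed trap. By Proposition~\ref{p:trap},
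\begin{equation}\label{e:gain}
\Reg_\varepsilon\ge2\varepsilon(g-g_*)\quad\text{(one-sided)},\qquad
\Reg^{\rm mg}_\varepsilon\ge\varepsilon(g-g_*)\quad\text{(signed)}.
\end{equation}
The lower bound now follows from Proposition~\ref{p:imitate}.
\end{proof}

\begin{theorem}\label{t:sharp}
Let $N\to\infty$.
\begin{enumerate}
\item[(a)] For the $\alpha$-geometric schedule with $\alpha$ fixed,
\[
\Reg_\varepsilon=\Big(\frac{2v_{\exp}(\alpha)}{\ln(1/\alpha)}+o(1)\Big)\varepsilon\ln N,
\qquad
\Reg^{\rm mg}_\varepsilon\ge\Big(\frac{v_{\cosh}(\alpha)}{\ln(1/\alpha)}-o(1)\Big)\varepsilon\ln N .
\]
In particular, successive halving has $\Reg_\varepsilon=(2+o(1))\,\varepsilon\log_2N$.
\item[(b)] For the one-at-a-time schedule,
\[
\Reg_\varepsilon=(2e+o(1))\,\varepsilon\ln N,
\qquad
\Reg^{\rm mg}_\varepsilon\ge(\kappa_{\cosh}-o(1))\,\varepsilon\ln N .
\]
The maximum of $\Reg_\varepsilon$ over all schedules is also $(2e+o(1))\,\varepsilon\ln N$.
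\end{enumerate}
\end{theorem}

\begin{proof}
(a) The lower bounds follow from \eqref{e:gain} and Proposition~\ref{p:geom} by letting $a\uparrow v_\varphi(\alpha)$. For the upper bound put $r=(1-\alpha)/\alpha$. Since $n_j\ge\alpha n_{j-1}-1$, we have $m_j/n_j\le r+1/(\alpha n_j)$. Also $\sum_j1/n_j=O_\alpha(1)$. For each fixed $s$, Proposition~\ref{p:size} gives
\[
R\le\frac ks\ln(1+re^s)+O_{\alpha,s}(1).
\]
Thus $R\le(v_{\exp}(\alpha)+o(1))k$, and Theorem~\ref{t:all} applies. Finally, $v_{\exp}(1/2)=1$.

(b) Every geometric schedule is a subsequence of the one-at-a-time schedule. Take its trap, and let the $j$th increment occur at the first of the $m_j$ single cuts that make up its $j$th cut. Scores do not change during these single cuts. Greedy therefore acts as a greedy algorithm for the geometric schedule, and every algorithm for that schedule can still be carried out. So the lower bounds in (a) hold here for every fixed $\alpha$. Let $\alpha\uparrow1$ and use Proposition~\ref{p:geom}. The upper bound for all schedules is Theorem~\ref{t:all}.
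\end{proof}

The last theorem limits what can be gained by changing the algorithm. It is proved in the appendix.

\begin{theorem}\label{t:other}
\begin{enumerate}
\item[(a)] Fix the times and the schedule. Suppose that a single algorithm maximizes the expected selected value on every $0$-close instance. Then on every input it is almost surely greedy, up to ties. The lower bounds of Theorems~\ref{t:all} and~\ref{t:sharp} therefore apply to it.
\item[(b)] For infinitely many $N$ there are a schedule and an $\varepsilon$-close instance on which every algorithm that observes only $X$, even one designed for that instance, falls short of the best informed algorithm by at least $2\varepsilon(\log_3\log_2N-3)$ in expectation.
\end{enumerate}
\end{theorem}

\section{Discussion}

The optimality of greedy selection is stable under uniform perturbations, with a loss that can be bounded without reference to the number of stages or the law of the increments. That loss cannot be bounded without reference to $N$. The regret tends to zero uniformly over instances and schedules exactly when $\varepsilon=o(1/\ln N)$, and this remains true for Markov martingales. A reward model can thus be memoryless, equal at every step to the conditional mean of the final reward, and uniformly close to a random walk, and still mislead greedy pruning.

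In the examples for geometric schedules, $S(T)$ has standard deviation of order $\varepsilon\sqrt{\ln N}$, so the perturbation is negligible on the scale of the final score. Even so, greedy obtains a vanishing fraction of the optimal value. In the one-sided trap it does worse than a process chosen in advance. These are worst-case results, and they use errors that are correlated with the increments.

Two questions remain open. For Markov martingales we place the best constant between $1.508\ldots$ and $2e$ without determining it. Also, an algorithm that knows $\varepsilon$ may give up exact optimality at $\varepsilon=0$. Over all schedules, our bounds place its best possible worst-case loss against informed algorithms between the orders $\varepsilon\ln\ln N$ (for infinitely many $N$) and $\varepsilon\ln N$.

\appendix
\section{Omitted Proofs}

We use two Chernoff bounds. If $W$ is binomial with mean $\mu$, and $0<\eta<1$, then
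\begin{equation}\label{e:chernoff}
\Prob(W\ge m)\le e^{-\eta^2m/2}\quad\text{when }\mu\le(1-\eta)m,
\qquad
\Prob(W\le\mu/2)\le e^{-\mu/8}.
\end{equation}
We also use Cram\'er's theorem \cite[Section 2.2]{dz}. If $Z_1,Z_2,\dots$ are bounded and i.i.d., and $a<\operatorname{ess\,sup}Z_1$, then
\begin{equation}\label{e:cramer}
\lim_{\ell\to\infty}\frac1\ell\ln\Prob(Z_1+\dots+Z_\ell\ge a\ell)=-\sup_{s\ge0}\big(sa-\ln\E e^{sZ_1}\big).
\end{equation}

\subsection{Proof for Proposition~\ref{p:urn}}

Write $x_K$ for the restriction of a vector $x$ to an index set $K$. Let $\Delta^j$ be a vector of $n_{j-1}$ independent copies of $S(t_j)-S(t_{j-1})$. Define $V_j$ on $\mathbb R^{n_j}$ and $U_j$ on $\mathbb R^{n_{j-1}}$ by
\[
V_k(x)=x,\qquad U_j(x)=\max_{|K|=n_j}V_j(x_K),\qquad V_{j-1}(x)=\E\,U_j(x+\Delta^j).
\]
By backward induction, these functions are finite, symmetric, convex, nondecreasing in each coordinate, and $1$-Lipschitz in the maximum norm. By symmetry and monotonicity, the maximum defining $U_j$ is attained by any set of $n_j$ largest coordinates.

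For an informed algorithm, the increments of the $S_i$ after $t_{j-1}$ are independent of everything known at that time. Hence
\begin{equation}\label{e:bellman}
\E V_j\big(S_{\Sigma_j}(t_j)\big)\le\E U_j\big(S_{\Sigma_{j-1}}(t_j)\big)=\E V_{j-1}\big(S_{\Sigma_{j-1}}(t_{j-1})\big).
\end{equation}
It follows that $\E S_{I'}(T)\le V_0(0)$, with equality for greedy selection on $S$. This is the theorem of \cite{yang} in dynamic programming form.

Let $\xi^j\in\mathbb R^{n_j}$ be $\delta$ times the point counts in the urn after stage $j$, listed in uniformly random order. Thus $\xi^j$ is exchangeable, $\xi^0=0$ and $\E\xi^k=\delta R$. The key step is that one round of the urn pays for one inexact cut.

\begin{lemma}\label{l:swap}
Let $x\in\mathbb R^{n_{j-1}}$, and split its indices into sets $K$ and $D$ with $|K|=n_j$. If $x_d\le x_i+\delta$ for all $d\in D$ and $i\in K$, then
\[
\E\,U_j(x+\xi^{j-1})\le\E\,V_j(x_K+\xi^j).
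\]
\end{lemma}

\begin{proof}
Let $\theta=\min_{i\in K}x_i$. Let $z$ equal $x$ on $K$ and $\theta$ on $D$, and put $w=\xi^{j-1}+\delta\mathbf 1_D$. Then $x+\xi^{j-1}\le z+w$ coordinatewise.

Let $A$ index $n_j$ largest coordinates of $w$, with ties broken uniformly at random. Match $K\setminus A$ with $A\setminus K$ by a uniformly random bijection. Obtain $w'$ from $w$ by exchanging the two entries in each matched pair.

Consider a pair $i\in K\setminus A$, $d\in A\setminus K$. We have $z_i\ge z_d$ and $w_d\ge w_i$. So $(z_i+w_i,\,z_d+w_d)$ is a convex combination of $(z_i+w_d,\,z_d+w_i)$ and its reversal. Since $U_j$ is symmetric and convex, the exchange does not decrease $U_j$. After all exchanges, both $z$ and $w'$ have their $n_j$ largest entries on $K$. Therefore
\[
U_j(x+\xi^{j-1})\le U_j(z+w)\le U_j(z+w')=V_j(x_K+w'_K).
\]

It remains to show that $w'_K$ has the law of $\xi^j$. Its entries are the $n_j$ largest entries of $w$. Since $\xi^{j-1}$ is exchangeable and $|D|=m_j$, this multiset has the law produced by stage $j$ of the urn. The law of $w$ is invariant under permutations of $K$, and the random construction of $w'$ from $w$ commutes with these permutations. So $w'_K$ is exchangeable. An exchangeable law is determined by the law of its multiset of entries, which finishes the proof.
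\end{proof}

Now run the algorithm with output $I$, and take the urn independent of it and of the instance. Set $\Phi_j=\E V_j(S_{\Sigma_j}(t_j)+\xi^j)$. Then
\[
\Phi_{j-1}=\E\,U_j\big(S_{\Sigma_{j-1}}(t_j)+\xi^{j-1}\big)\le\Phi_j .
\]
The equality holds as in \eqref{e:bellman}. The inequality is Lemma~\ref{l:swap}, applied conditionally on the paths and choices up to stage $j$. Hence
\[
\E S_{I'}(T)\le V_0(0)=\Phi_0\le\Phi_k=\E S_I(T)+\delta R. \tag*{$\square$}
\]

\subsection{Proof for Proposition~\ref{p:size}}

A ball receives at most one point per stage, so $R\le k$. Let $F_j$ be the sum of $e^{s\cdot\text{points}}$ over the balls left after stage $j$, and put $q_j=m_j/n_{j-1}$. Each ball receives a point with conditional probability $q_j$, and removing balls decreases the sum. So $\E F_j\le(1+q_j(e^s-1))\,\E F_{j-1}$, with $F_0=N$. By Jensen's inequality,
\[
sR\le\ln\E F_k\le\ln N+\sum_j\ln\big(1+q_j(e^s-1)\big)=\sum_j\ln\Big(1+\frac{m_j}{n_j}e^s\Big),
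\]
where we used $\ln N=\sum_j\ln(n_{j-1}/n_j)$. Since $q_j\le\ln(n_{j-1}/n_j)$, the case $s=1$ gives $R\le\ln N+(e-1)\sum_jq_j\le e\ln N$. \qed

\subsection{Proof for Proposition~\ref{p:trap}}

Put $P_j=p_1+\dots+p_j$. At stage $j$ a dormant process has value $\gamma P_j$. An active process differs from this value by
\[
hY_j-\gamma(P_j-P_\tau+1).
\]
This is nonzero, because $Y_j$ is an integer and $0<\gamma(P_j-P_\tau+1)\le\gamma k<h$. So the current value determines whether the process is dormant. The next increment is $\gamma(p_{j+1}-B_{j+1})$ for a dormant process and $hB_{j+1}J_{j+1}$ for an active one. This proves the Markov property. In the signed trap both increments have mean zero, so $X$ is a martingale.

In the one-sided trap take $S(t_j)=h\sum_{l\le j}B_l-h/2$ for $j\ge1$. Then
\[
X(t_j)-S(t_j)=h/2-h\mathbf 1_{\tau\le j}+\gamma M_j .
\]
In the signed trap take $S(t_j)=h\sum_{l\le j}B_lJ_l$. Then $hY_j$ and $S(t_j)$ differ by at most one jump of size $h$. Since $|M_j|\le k$, both closeness claims follow.

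Suppose that all of greedy's survivors are dormant after stage $j-1$. At stage $j$, those with $B_j=1$ have value $\gamma(P_j-1)$ and the others have value $\gamma P_j$. If at most $m_j$ have $B_j=1$, greedy drops all of these, and its survivors are again dormant. The number of members of $\Sigma_{j-1}$ with $B_j=1$ has law $\Bin(n_{j-1},p_j)$. A dormant output has $Y_k=0$, and $Y_k\le k$ always. A union bound finishes the proof. \qed

\subsection{Proof for Proposition~\ref{p:imitate}}

Call stage $j$ \emph{large} if $m_j\ge4\eta^{-2}\ln(k+1)$. Take $p_j=(1-\eta)m_j/n_{j-1}$ at large stages and $p_j=0$ at the others. By \eqref{e:chernoff} and Proposition~\ref{p:trap}, greedy has gain at most $k^2/(k+1)^2\le1$.

We now describe a better algorithm. At stage $j$, the observed increments reveal the set $C_j\subset\Sigma_{j-1}$ of processes with $B_j=1$. Choose a set $A_j\subset\Sigma_{j-1}$ of size $m_j$, uniformly among the supersets of $C_j$ if $|C_j|\le m_j$, and uniformly among its subsets otherwise. Give a point to each member of $A_j$, and keep $n_j$ processes with the most points, breaking ties by index.

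By symmetry, given the past, $A_j$ is a uniform $m_j$-subset of $\Sigma_{j-1}$ and is independent of $|C_j|$. The points therefore follow the urn. In expectation the output has $R$ points, of which at least $R-b_\eta$ come from large stages.

All the sets $\Sigma_j$ are functions of $A_1,\dots,A_k$. Given $A_1,\dots,A_j$, the later sets $A_l$ are independent of $C_j$. So, conditionally on $A_1,\dots,A_k$, each member of $A_j$ lies in $C_j$ with probability $\E\min(|C_j|,m_j)/m_j$. At a large stage,
\begin{align*}
\E\min(|C_j|,m_j)&\ge\E|C_j|-\E\big[|C_j|\mathbf 1_{|C_j|>m_j}\big]\\
&=(1-\eta)m_j\Big(1-\Prob\big(\Bin(n_{j-1}-1,p_j)\ge m_j\big)\Big)\ \ge\ c\,m_j,
\end{align*}
where $c=(1-\eta)(1-(k+1)^{-2})$, again by \eqref{e:chernoff}. For the output we obtain
\[
\E\sum_jB_j\ge c(R-b_\eta)\ge(1-\eta)R-b_\eta-1,
\]
using $R\le k$. Finally, $Y_k\ge\sum_jB_j-1$. \qed

\subsection{Proof for Proposition~\ref{p:geom}}

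\paragraph{Parameters.}
Put $q=1-\alpha$, $r=q/\alpha$ and $\Lambda_p(s)=\ln(1-p+p\varphi(s))$. The continuous function
\[
sa-\Lambda_q(s)-\ln(1/\alpha)=sa-\ln(1+r\varphi(s))
\]
is negative on $[0,\infty)$ because $a<v_\varphi(\alpha)$. It tends to $-\infty$ because $a<1$ and $\varphi(s)\ge e^s/2$. So its supremum is negative. For $0<p<q$ we have $\Lambda_p\ge\Lambda_q+\ln(p/q)$. We can therefore fix $p<q$ with
\[
\sup_{s\ge0}\big(sa-\Lambda_p(s)\big)<\ln(1/\alpha).
\]
Let $Z_l$ be i.i.d.\ copies of $B_1J_1$ with $p_1=p$. By \eqref{e:cramer} we can fix $\ell$ such that
\begin{equation}\label{e:block}
\Prob(Z_1+\dots+Z_\ell\ge a\ell)\ge2\alpha^\ell .
\end{equation}
Let $N$ be large, and let $k'$ be the last index with $n_{k'}\ge\ln N$. Then $k'=k-O(\ln\ln N)$, and $n_j\le\alpha n_{j-1}$ for $j\le k'$. Take $p_j=p$ for $j\le k'$ and $p_j=0$ afterwards.

\paragraph{Greedy.}
For $j\le k'$ we have $m_j\ge qn_{j-1}\ge q\ln N$, and hence $pn_{j-1}\le(p/q)m_j$. Apply \eqref{e:chernoff} with $\eta=1-p/q$. By Proposition~\ref{p:trap}, greedy has gain at most $k^2N^{-q\eta^2/2}=o(1)$.

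\paragraph{A better algorithm.}
Divide the stages into blocks of length $\ell$, and let $L=\lfloor k'/\ell\rfloor$. A process \emph{succeeds} in block $1$ if it is active at stage $\ell$. It succeeds in a later block if $Y$ increases by at least $a\ell$ during that block. Both events can be read from the path of $X$.

Let $Q_0$ be any set of $n_\ell$ processes. For $u=1,\dots,L-1$, keep all of $Q_{u-1}$ throughout block $u$, filling the other places arbitrarily. This is possible because $|Q_{u-1}|=n_{u\ell}$. At the end of the block, let $Q_u$ consist of $n_{(u+1)\ell}$ members of $Q_{u-1}$ that succeeded in it. After block $L-1$, keep one member of $Q_{L-1}$ to the end. If some block has too few successes, the algorithm \emph{fails} and continues arbitrarily.

Given the past, the members of $Q_{u-1}$ succeed independently, with a common probability of at least $2\alpha^\ell$. For $u\ge2$ this is \eqref{e:block}, since they are already active. For $u=1$ it holds because the event in \eqref{e:block} forces a jump. The expected number of successes is thus at least $2n_{(u+1)\ell}\ge2\ln N$. By \eqref{e:chernoff}, the algorithm fails with probability at most $kN^{-1/4}$.

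Suppose that it does not fail. The output's value of $Y$ falls by at most $\ell$ in block $1$, and by at most $2\ell$ after block $L-1$. So $Y_k\ge a\ell(L-2)-3\ell=(a-o(1))k$. Since $Y_k\ge-k$ always, the gain is at least $(a-o(1))k$.

\paragraph{The limit $\alpha\uparrow1$.}
Write $\kappa=\kappa_\varphi$ and fix $\zeta\in(0,1)$. If $s\le\zeta/(r\kappa)$, then
\[
\ln(1+r\varphi(s))\ge\ln(1+r\kappa s)\ge(1-\zeta)r\kappa s .
\]
Once $r$ is small enough, every $s>\zeta/(r\kappa)$ satisfies
\[
\ln(1+r\varphi(s))\ge s-\ln(2/r)\ge s/2\ge r\kappa s .
\]
So $v_\varphi(\alpha)\ge(1-\zeta)\kappa r\ge(1-\zeta)\kappa\ln(1/\alpha)$ for $\alpha$ close to $1$. \qed

\subsection{Proof for Theorem~\ref{t:other}}

(a) Fix input paths $x_1,\dots,x_N$. Suppose that at some stage $j$, with positive probability, the algorithm keeps a set that does not consist of $n_j$ largest surviving values. We build a $0$-close instance on which it is not optimal.

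For $t\le t_j$, let the increments be independent, with the $t$th uniform on the finite set $\{x_i(t)-x_i(t-1):i\in[N]\}$. The $N$ paths then agree with the given input up to $t_j$ with positive probability. If $j<k$, add one further independent increment at time $t_{j+1}$, uniform on $\{0,H\}$, where $H>\max_{i,i'}|x_i(t_j)-x_{i'}(t_j)|$. All other increments are zero.

For $j<k$ we have $V_j(y)=\E\max_i(y_i+H\beta_i)$, where the $\beta_i$ are independent fair bits. After sorting, the kept values are at most the $n_j$ largest values, and strictly smaller in some coordinate. With positive probability that coordinate alone receives $H$. So $V_j$ of the kept values is strictly less than $U_j$ of the surviving values. The same is immediate for $j=k$. Thus \eqref{e:bellman} is strict at stage $j$, and the algorithm earns less than the optimal value $V_0(0)$.

(b) Let $k\ge2$, let $n_j=2^{3^{k-1-j}}$ for $0\le j<k$, and let $n_k=1$. Then $n_{j-1}=n_j^3$ for $1\le j<k$, and $k=1+\log_3\log_2N$. At time $t_j$, for $1\le j<k$, let $S$ jump by $2\varepsilon$ with probability $2/n_j^2$, independently. Otherwise $S$ stays constant. Let the score lag by one stage:
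\[
X(t_j)=S(t_{j-1})+\varepsilon\qquad(1\le j\le k),
\]
with $X$ changing only at observation times. This instance is $\varepsilon$-close, and $X(T)=S(T)+\varepsilon$.

For an algorithm that observes only $X$, the set $\Sigma_j$ is independent of the jumps at time $t_j$. The expected number of its members that jump then is $2/n_j$. The output lies in every $\Sigma_j$, so its expected number of jumps is at most
\[
\sum_{1\le j<k}\frac2{n_j}\le1+\frac14+\frac1{256}+\dots<2 .
\]

An informed algorithm can give priority at each stage to the processes that have just jumped. Their number is binomial with mean $2n_j$. By \eqref{e:chernoff}, every member of $\Sigma_j$ has jumped at time $t_j$ with probability at least $1-e^{-n_j/4}$. The expected number of jumps of the output is at least
\[
k-1-\big(e^{-1/2}+e^{-2}+e^{-128}+\cdots\big)\ge k-2 .
\]
The two expected values therefore differ by at least $2\varepsilon(k-4)=2\varepsilon(\log_3\log_2N-3)$. \qed

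\end{document}
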